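\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\snr}{\mathrm{snr}}

\begin{document}

\title{Reaching the Gaussian capacity with APSK constellations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-dimensional Gaussian channel under an average power constraint, at a fixed signal-to-noise ratio $\snr$. M\'eric built equiprobable amplitude and phase-shift keying (APSK) constellations with $n^2$ points whose rates tend to the capacity. His proof combines characteristic functions with a general approximation theorem of Schwarte. In this letter, we give a proof that needs neither. We view the input as a rounded Gaussian vector and apply the maximum entropy bound twice, which leaves only the limit of a second moment to compute. The same bounds show that the gap to capacity is asymptotic to $\snr/(2n(1+\snr))$ bits per symbol, which answers a question of M\'eric.
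\end{abstract}

\section{Introduction}

Our setting is the additive white Gaussian noise channel $Y=X+N$ in $\mathbb{R}^2$. The input obeys $\E\|X\|^2\leqslant P$. The noise is independent of the input, and its coordinates are independent centred Gaussians of variance $N_0/2$. We fix $P,N_0>0$ and write $\snr=P/N_0$. The capacity, attained by a Gaussian input, is
\begin{equation}
C=\log_2(1+\snr)\ \text{bits/symbol}.
\end{equation}

A transmitter usually sends one of finitely many equally likely points. Sun and van Tilborg showed that, in one dimension, well-placed points make the resulting loss vanish as their number grows \cite{sun93}. Schwarte then gave general sufficient conditions for this to happen \cite{schwarte96}. When unequal probabilities are allowed, Wu and Verd\'u obtained a loss that decays exponentially \cite{wu10}.

M\'eric derived from the Box-Muller transform \cite{box58} a family of equiprobable APSK constellations that approaches $C$ \cite{meric15}. He bounds the power with a lemma on sums of logarithms, proves that the characteristic functions converge, and deduces weak convergence from L\'evy's continuity theorem. The step from weak convergence to mutual information is left to \cite[Corollary~7]{schwarte96}. That step can also be based on the lower semicontinuity of mutual information, or on its continuity in Wasserstein distance \cite{pw16}. Each of these routes rests on a general theorem with a proof of its own.

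Our contribution (Section~\ref{part2}) is a direct proof of M\'eric's theorem. It uses no characteristic function, no weak convergence and no continuity property of entropy or mutual information. The closest earlier argument is due to Ozarow and Wyner \cite{ow90}. They bound the rate of a uniformly spaced input by spreading it into a continuous uniform variable, which they estimate linearly from the output. Thangaraj, Kramer and B\"ocherer adapted this device to a variable uniform on a disc \cite{tkb17}. We apply it with a \emph{Gaussian} variable, for which it loses nothing in the limit. The reason is Goblick's observation that linear processing is optimal for a Gaussian source on a Gaussian channel \cite{goblick65}. Section~\ref{part3}, which the proof does not need, determines the convergence speed at fixed $\snr$.

\section{Rounded Gaussian signals reach capacity}\label{part2}

We first recall the constellations of \cite{meric15}. Let $\varphi\colon(0,1)^2\to\mathbb{R}^2$ be the one-to-one map
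\begin{equation*}
\varphi(u,v)=\sqrt{-P\ln u}\;\big(\cos 2\pi v,\ \sin 2\pi v\big).
\end{equation*}
Take $U$ and $V$ uniform on $(0,1)$, with $U$, $V$ and $N$ independent, and put $W=\varphi(U,V)$. Then $\Pr(\|W\|^2>t)=\mathrm{e}^{-t/P}$ for $t\geqslant0$, and the phase of $W$ is uniform and independent of $\|W\|$. This is a Gaussian law in polar coordinates \cite{box58}:

\noindent\textbf{Theorem (Box-Muller).} \textit{The coordinates of $W$ are independent centred Gaussians of variance $P/2$.}

For $n\geqslant1$, cut $(0,1)$ into $n$ equal cells and round $U$ and $V$ to the midpoints of their cells:
\begin{equation}
U_n=\frac{\lfloor nU\rfloor+\frac12}{n},\qquad V_n=\frac{\lfloor nV\rfloor+\frac12}{n}.
\end{equation}
The vector $W_n=\varphi(U_n,V_n)$ is exactly M\'eric's input, with $n$ rings of $n$ equally likely points. Since $\varphi$ is one-to-one, $W_n$ is a function of $W$.

We use two textbook inequalities for the differential entropy $h$ \cite[Ch.~8]{cover06}. The first is that conditioning does not increase it. The second is the maximum entropy bound: if $Z\in\mathbb{R}^2$ has a density and a finite second moment, then
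\begin{equation}
h(Z)\leqslant\log_2\left(\pi\mathrm{e}\,\E\|Z\|^2\right),
\label{maxent}
\end{equation}
with equality for $Z=W$ and for $Z=N$.

The next lemma bounds the rate in terms of two second moments. With $a=P/(P+N_0)$, they are
\begin{equation*}
P_n=\E\|W_n\|^2,\qquad D_n=\E\|W-a(W_n+N)\|^2.
\end{equation*}
\textbf{Lemma.} \textit{For every $n\geqslant1$,}
\begin{equation}
\log_2\frac{P}{D_n}\leqslant I(W_n;W_n+N)\leqslant\log_2\left(1+\frac{P_n}{N_0}\right).
\label{sandwich}
\end{equation}
\begin{IEEEproof}
Let $Y=W_n+N$. Both $Y$ and $W-aY$ have bounded densities and finite second moments, so their entropies are finite. Given either $W_n$ or $W$, the output $Y$ is a translate of $N$. Hence
\begin{equation*}
I(W_n;Y)=h(Y)-h(N)=I(W;Y).
\end{equation*}
Applying (\ref{maxent}) to $Y$ gives the upper bound. Next, as in the converse for the Gaussian rate-distortion function \cite[Ch.~10]{cover06},
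\begin{align*}
I(W;Y)&=h(W)-h(W-aY\mid Y)\\
&\geqslant h(W)-h(W-aY).
\end{align*}
Applying (\ref{maxent}) to $W-aY$ gives the lower bound.
\end{IEEEproof}

We can now prove the main theorem of \cite{meric15}.

\noindent\textbf{Theorem (M\'eric).} \textit{Let $P,N_0>0$. Then $\E\|W_n\|^2\leqslant P$ for every $n\geqslant1$, and}
\begin{equation}
I(W_n;W_n+N)\underset{n\to\infty}{\longrightarrow}\log_2(1+\snr).
\end{equation}
\begin{IEEEproof}
\underline{Upper bound:} The midpoint of a cell is its mean, so $U_n=\E[U\mid U_n]$. By Jensen's inequality,
\begin{equation*}
P_n=P\,\E[-\ln U_n]\leqslant P\,\E[-\ln U]=P.
\end{equation*}
Thus the power constraint holds, and the right side of (\ref{sandwich}) is at most $C$.

\underline{Lower bound:} Since $\varphi$ is continuous, $W_n\to W$ pointwise. Since $U_n\geqslant(\lfloor nU\rfloor+1)/(2n)\geqslant U/2$, we also have $\|W_n\|^2\leqslant\|W\|^2+P\ln2$. Dominated convergence therefore gives
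\begin{align*}
D_n\longrightarrow{}&\E\|W-a(W+N)\|^2\\
&=(1-a)^2P+a^2N_0=\frac{P}{1+\snr}.
\end{align*}
Thus the left side of (\ref{sandwich}) tends to $C$.
\end{IEEEproof}

\section{Concluding remarks}\label{part3}

Two ingredients above come from \cite{meric15}. The concavity of the logarithm also underlies the power bound there. Midpoint rounding with dominated convergence is used there to treat characteristic functions. The saving comes from keeping $W$ and $W_n$ on the same probability space, so that $W$ can be estimated from the output.

The proof does not require $U$ and $V$ to be rounded on the same grid. It applies unchanged with $n_1$ cells for $U$ and $n_2$ cells for $V$, provided that both numbers tend to infinity. This covers the variant with $n/2$ rings of $2n$ points discussed in \cite[Section~III]{meric15}.

Finally, \cite{meric15} asks how fast the rate of $W_n$ converges. The lemma is sharp enough to give the leading term of the gap.

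\noindent\textbf{Proposition.} \textit{For fixed $P,N_0>0$, the gap $G_n=C-I(W_n;W_n+N)$ satisfies, as $n\to\infty$,}
\begin{equation}
G_n=\frac{\snr}{1+\snr}\cdot\frac{1}{2n}+O\!\left(\frac{1}{n\ln n}\right).
\end{equation}
\begin{IEEEproof}
\underline{Reduction:} Put
\begin{equation*}
\delta_n=\frac{P-P_n}{P+N_0},\qquad\varepsilon_n=\frac{\E\|W-W_n\|^2}{N_0}.
\end{equation*}
Expanding the squares and using $aN_0=(1-a)P$, we find
\begin{align*}
D_n&=(1-a)P+aN_0\varepsilon_n-a(1-a)P_n+a^2N_0\\
&=\frac{P}{1+\snr}\,(1+\delta_n+\varepsilon_n).
\end{align*}
So (\ref{sandwich}) reads $-\log_2(1-\delta_n)\leqslant G_n\leqslant\log_2(1+\delta_n+\varepsilon_n)$, and therefore
\begin{equation}
\delta_n\leqslant G_n\ln2\leqslant\delta_n+\varepsilon_n.
\label{gap}
\end{equation}
(The upper bound in (\ref{gap}) can also be derived from the known estimate of divergence after Gaussian smoothing by squared Wasserstein distance, recalled in \cite[Section~1]{pw16}.)

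\underline{Unused power:} By Stirling's formula,
\begin{equation*}
\mathrm{e}^{-nP_n/P}=\prod_{k=0}^{n-1}\frac{2k+1}{2n}=\frac{(2n)!}{(4n)^n\,n!}=\sqrt2\,\mathrm{e}^{-n+O(1/n)}.
\end{equation*}
Hence $\delta_n=a\ln2/(2n)+O(n^{-2})$.

\underline{Rounding error:} Let $R=\|W\|$ and $R_n=\|W_n\|$. Then
\begin{equation*}
\|W-W_n\|^2=(R-R_n)^2+4RR_n\sin^2\big(\pi(V-V_n)\big).
\end{equation*}
The last term has mean at most $\pi^2P/n^2$, because $|V-V_n|\leqslant1/(2n)$ and $\E[RR_n]\leqslant\sqrt{PP_n}\leqslant P$. For the first term,
\begin{equation*}
(R-R_n)^2\leqslant\frac{(R^2-R_n^2)^2}{R_n^2}=P\,\frac{\ln^2(U/U_n)}{\ln(1/U_n)}.
\end{equation*}
Let $m$ range over $\frac12,\frac32,\dots,n-\frac12$. Given $U_n=m/n$, the ratio $U/U_n$ is uniform on $(1-\frac1{2m},1+\frac1{2m})$, and $\ln^2(U/U_n)$ has mean at most $1/m^2$. Indeed, for $m=\frac12$ this mean is $1+(1-\ln2)^2<4$, while for $m\geqslant\frac32$ we have $|\ln(U/U_n)|\leqslant1/(2m-1)\leqslant1/m$. It follows that
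\begin{equation*}
\E(R-R_n)^2\leqslant\frac Pn\sum_m\frac{1}{m^2\ln(n/m)}.
\end{equation*}
For $m\leqslant\sqrt n$ we have $\ln(n/m)\geqslant\frac12\ln n$, so these terms of the sum total $O(1/\ln n)$. For $m>\sqrt n$, the inequality $\ln(n/m)\geqslant1-m/n$ gives
\begin{equation*}
\frac{1}{m^2\ln(n/m)}\leqslant\frac1{m^2}+\frac1n\left(\frac1m+\frac1{n-m}\right),
\end{equation*}
so these terms total $O(n^{-1/2})$. Hence $\varepsilon_n=O(1/(n\ln n))$.

\underline{Conclusion:} Insert both estimates in (\ref{gap}) and note that $a=\snr/(1+\snr)$.
\end{IEEEproof}

At fixed $\snr$, the leading term of the gap is thus due entirely to the small part of the power budget that the constellation leaves unused.

\end{document}
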